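# Exact Hölderian Growth and Tight Rates of Incremental Algorithms for the Multiclass Wasserstein Distributionally Robust Support Vector Machine

Claude

*Autonomous unpublished manuscript*

## Abstract

Incremental algorithms for the Wasserstein distributionally robust support vector machine (DRSVM) owe their convergence guarantees to a Hölderian growth condition, which has been studied for two classes. In this paper, we ask how this condition depends on the number of classes $K$. For every $\ell_q$ norm constraint with $1<q<\infty$, we give a finite polyhedral procedure that determines the exact growth exponent of each unregularized instance, with no regularity assumption. Although the problem has $\binom K2$ cone constraints, the exponent is always at least $\max\{2,q\}^{-(K-1)}$. This value is attained with four features and one sample per class. We then determine the worst-case rate at which the incremental subgradient and proximal point iterates approach the optimal set under non-increasing step sizes. For the Euclidean transport cost, it is $\Theta(k^{-1/(2^K-2)})$ after $k$ epochs.

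## 1 Introduction

Wasserstein distributionally robust optimization trains a model against every distribution within a given transport distance of the data. For linear classifiers, it leads to convex programs with norm cone constraints [13]. Li, Chen, and So [8] developed incremental algorithms for the binary DRSVM and derived their rates from the growth of the objective around its optimal set. Whenever they could identify this growth, it was linear or quadratic. We ask whether such behavior belongs to the model or only to its two-class version.

Let $(\hat x_i,\hat y_i)\in\mathbb R^d\times\{0,\dots,K-1\}$, $i=1,\dots,n$, be the training samples. Suppose that features are transported at $\ell_p$ cost, that changing a label costs $\kappa>0$, and that the Wasserstein radius is $\epsilon>0$. With the Crammer–Singer loss [4], one obtains the multiclass DRSVM of Ibrahim, Rozas, and Gebraeel [6]. Allowing a ridge term with $c\ge0$ as in [8], it reads

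$$
\min_{x=(W,\lambda)\in\mathcal C}\ f(x)=\frac1n\sum_{i=1}^nf_i(x)+\frac c2\|W\|_F^2,\qquad \mathcal C=\{(W,\lambda):\|w_a-w_b\|_q\le\lambda\ \text{ for all }a<b\}. \tag{1}
$$

Here, $\frac1p+\frac1q=1$, $W=(w_0,\dots,w_{K-1})$, and

$$
f_i(x)=\lambda\epsilon+\max_{a,b}\left\{\mathbb 1_{a\ne b}+(w_b-w_a)^T\hat x_i-\lambda\kappa\,\mathbb 1_{a\ne\hat y_i}\right\}.
$$

The losses and constraints involve only differences of the $w_a$, so we work in the subspace $\sum_aw_a=0$. Since $f\ge\lambda\epsilon$, the optimal set $\mathcal X$ is non-empty and compact. We write $f^*$ for the optimal value. For $K=2$, problem (1) is the model of [8] up to a rescaling of $c$.

**Definition 1 (Growth exponent).** A number $\theta\in(0,1]$ is *valid* for (1) if for every bounded $\Omega\subseteq\mathcal C$ there is a constant $C$ such that

$$
\operatorname{dist}(x,\mathcal X)\le C\,(f(x)-f^*)^\theta\qquad\text{for all }x\in\Omega .
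$$

The *growth exponent* is the supremum of the valid numbers. Validity of $1$ is called *sharpness*, and validity of $\frac12$ is called *quadratic growth* (QG).

For $K=q=2$, the work [8] proves sharpness ($c=0$) or QG ($c>0$) when $\mathcal X$ meets the interior of $\mathcal C$, and lists the other cases as not known. Without such a hypothesis, the available tool is facial reduction [2]. It yields error bounds for convex quadratic systems [16], semidefinite and second-order cone systems [10, 11, 14], and $\ell_q$ cones [9]. These bounds lose one root per reduction step. For (1), the general estimates on the number of steps come from the number $\binom K2$ of cones or from the dimension. The bounds are known to be tight on particular examples, but they do not in general identify the exponent of a given instance. They also leave open whether a hinge loss can produce long chains of reductions, and whether an incremental method would suffer from them.

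We settle these three points. Throughout, $\bar q=\max\{2,q\}$.

1. We determine the growth exponent of every instance with $c=0$ (Theorem 3.2).
2. We show that its minimum over $K$-class instances is exactly $\bar q^{-(K-1)}$ (Theorems 3.3 and 3.4).
3. We prove matching upper and lower bounds for both algorithms of [8] (Theorems 4.1 and 4.2).

**Table 1: Worst-case behavior of the $K$-class DRSVM with $c=0$**

| $q$ | Growth exponent | $\operatorname{dist}(x^k,\mathcal X)$ |
|---|---|---|
| $q=1,\infty$ | $1$, by [3] | linear convergence, by [8] |
| $1<q\le2$ | $2^{-(K-1)}$ | $\Theta(k^{-1/(2^K-2)})$ |
| $2<q<\infty$ | $q^{-(K-1)}$ | $\Theta(k^{-1/(2q^{K-1}-2)})$ |

Several ingredients have precedents. Our procedure is a weighted form of facial reduction, and the role of the zero coordinates of a vector in an $\ell_q$ cone appears in [9]. Counting reduction steps through a graph is familiar from matrix completion [15]. Our extremal data set realizes, with classification margins, the nested squares of the examples in [14, 16]. The upper rate bound adapts the subgradient analysis of [7].

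## 2 Incremental Algorithms

We consider the two methods of [8] with $c=0$, one sample per step, and exactly solved subproblems. Epoch $k$ starts at $x^k\in\mathcal C$ and visits $i=1,\dots,n$ in order with a common step size $\alpha_k>0$.

**Incremental Projected Subgradient Algorithm (ISG)**

$$
x^+=\operatorname{proj}_{\mathcal C}(x-\alpha_kg),\qquad g\in\partial f_i(x).
$$

**Incremental Proximal Point Algorithm (IPPA)**

$$
x^+=\arg\min_{z\in\mathcal C}\Big\{f_i(z)+\frac1{2\alpha_k}\|z-x\|_2^2\Big\}.
$$

For any closed convex constraint set and any convex $L$-Lipschitz components, each step has length at most $L\alpha_k$. Moreover, every feasible $z$ satisfies

$$
\|x^{k+1}-z\|_2^2\le\|x^k-z\|_2^2-2n\alpha_k\big(f(x^k)-f(z)\big)+2n^2L^2\alpha_k^2; \tag{2}
$$

see [12, Lemma 2.1], [1], and [8, Appendix B].

## 3 The Growth Exponent of the DRSVM

We first dispose of the cases in which the number of classes plays no role. All proofs are in the Appendix.

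**Proposition 3.1.** *If $c>0$, then QG holds for every $q\in[1,\infty]$. If $c=0$ and either $q\in\{1,\infty\}$ or $\mathcal X=\{0\}$, then sharpness holds.*

From now on, let $c=0$ and $1<q<\infty$.

**The exponent of a given instance.** Suppose that $\mathcal X\ne\{0\}$ and fix $\bar x=(\bar W,\bar\lambda)\in\operatorname{ri}\mathcal X$. Then $\bar\lambda>0$. For a pair $e=(a,b)$ with $a<b$, write $w_e=w_a-w_b$. Let $E=\{e:\|\bar w_e\|_q=\bar\lambda\}$ be the set of active pairs.

For $e\in E$, let $u_e=\bar w_e/\bar\lambda$, and let $\nu_e$ be the gradient of $\|\cdot\|_q$ at $u_e$. Define

$$
s_e(x)=\lambda-\nu_e^Tw_e,\qquad r_e(x)=w_e-(\nu_e^Tw_e)u_e,\qquad 
\omega_{e,i}=\begin{cases}2,&u_{e,i}\ne0,\\ q,&u_{e,i}=0.\end{cases}
$$

The linear map $s_e$ measures the slack in the linearized constraint, and the linear map $r_e$ measures tangential displacement. The number $\omega_{e,i}$ is the order of contact in coordinate $i$.

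**Procedure 1.** Set $\theta_0=1$ and

$$
T_0=\{h:\ f'(\bar x;h)\le0,\ \ s_e(h)\ge0\text{ for all }e\in E\}.
$$

At stage $j=0,1,\dots$, do the following.

1. Call $e\in E$ *tight* if $s_e$ vanishes on $T_j$. Give each newly tight pair the label $\tau_e=\theta_j$.
2. Call $(e,i)$ a *candidate* if $e$ is tight and $r_{e,i}$ does not vanish identically on $T_j$. If there is no candidate, set $J=j$ and stop.
3. Let $\theta_{j+1}$ be the largest value of $\tau_e/\omega_{e,i}$ among the candidates. Obtain $T_{j+1}$ from $T_j$ by imposing $r_{e,i}=0$ for every candidate that attains this value.

Since $f$ is polyhedral, so are the cones $T_j$. Hence, once $\bar x$ is given, each test can be decided by linear programming. The procedure stops with $J\le d|E|$.

**Theorem 3.2.** *The number $\theta_J$ is valid for (1), and no larger number is. In particular, the growth exponent has the form $2^{-a}q^{-b}$ with integers $a,b\ge0$.*

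If $E=\emptyset$, the procedure stops at once, which recovers the sharpness result of [8]. For $K=q=2$, the exponent is $1$ or $\frac12$. It equals $\frac12$ precisely when the single pair $e$ is active and $r_e$ does not vanish on $T_0$. Together with Proposition 3.1, this covers the cases listed as not known in [8]. (QG in this one-cone setting can also be deduced from [9, 11].)

**The worst case.** Two classes whose relative position has been determined behave as one class in all later stages. At most $K-1$ such mergers can occur, which leads to the following bound.

**Theorem 3.3.** *Every $K$-class instance has growth exponent at least $\bar q^{-(K-1)}$, regardless of $n$ and $d$.*

**Theorem 3.4.** *For every $K\ge2$, there are $K$ samples in $\mathbb R^4$, one per class, and a number $\kappa_0$ with the following property. For all $\epsilon\in(0,2/K)$ and $\kappa>\kappa_0$, problem (1) has a unique solution, and its growth exponent equals $\bar q^{-(K-1)}$.*

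The mechanism is easiest to see for $q=2$. Increasing $\lambda$ by $\delta$ lets $w_1-w_0$ slide by about $\delta^{1/2}$ along its sphere. The margin constraint between classes $1$ and $2$ turns this motion into slack for $w_2-w_0$, which can then slide by about $\delta^{1/4}$, and so on. With ten classes, an objective error of order $\delta$ is thus compatible with a parameter error of order $\delta^{1/512}$.

## 4 Convergence Rate Analysis of Incremental Algorithms

A valid exponent determines a step size scheme and a rate.

**Theorem 4.1.** *Let $\theta\in(0,\frac12]$ be valid, and let $\alpha_k=\gamma(k+k_0)^{-1/(2-2\theta)}$ with $\gamma>0$ and $k_0\ge1$. Fix a bounded set of feasible starting points. If $\theta=\frac12$, assume also that $\gamma$ is sufficiently large and $k_0\ge\gamma^2$. Then, uniformly over these starting points, ISG and IPPA satisfy*

$$
\operatorname{dist}(x^k,\mathcal X)=O\big(k^{-\theta/(2-2\theta)}\big).
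$$

*In particular, the rate $O(k^{-1/(2\bar q^{K-1}-2)})$ is achievable on every $K$-class instance.*

A small growth exponent does not by itself give a lower bound. Incremental iterates oscillate at the scale of the step size, and these oscillations could carry them along a flat valley much faster than its slope suggests. To exclude this, we add four samples whose oscillations always loosen the cone constraints, by way of the label-flipping term. The slow coordinates then remain frozen until the step size is tiny.

**Theorem 4.2.** *For every $K\ge2$ and $\bar\alpha>0$, there are an instance with $d=5$ and $n=K+4$, a bounded set $\Omega\subset\mathcal C$, and a constant $c_0>0$ with the following property. For every $k\ge1$, there is an $x^0\in\Omega$ such that ISG and IPPA satisfy*

$$
\operatorname{dist}(x^k,\mathcal X)\ge c_0\,k^{-1/(2\bar q^{K-1}-2)}
$$

*for all step sizes $\bar\alpha\ge\alpha_0\ge\alpha_1\ge\cdots>0$ and all choices of subgradients.*

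The step sizes may be chosen with full knowledge of the instance, the starting point, and the horizon. All three step size schemes of [8] are non-increasing and hence covered.

## 5 Conclusion and Future Work

We determined the growth exponent of every unregularized multiclass DRSVM and the worst-case rate of two incremental methods for solving it. In the worst case, each additional class costs exactly one more root, whereas a polyhedral norm or a ridge term removes this dependence on $K$ from the exponent. Our extremal instances rely on exact tangencies, and we make no claim about the exponent for random data. It also remains open whether non-monotone step sizes or random sample orders can improve on the rate in Theorem 4.2.

## Appendix

Section A proves the general results on the growth exponent, Section B constructs the extremal data set, and Section C treats the algorithms. Implicit constants may depend on the instance and on the bounded set under consideration.

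We use Hoffman's bound [5] in the following form: the distance from a point to the solution set of a fixed consistent finite linear system is at most a constant times the largest violation at that point.

### A: Determining the Growth Exponent

**Proof of Proposition 3.1.** Let $x$ range over a bounded subset of $\mathcal C$ and put $\delta=f(x)-f^*$.

If $c>0$, all solutions share the same $W^*$, and $\delta\ge\frac c2\|W-W^*\|_F^2$. The optimal values of $\lambda$ are the solutions of the linear system

$$
\lambda\ge\max_e\|w^*_e\|_q,\qquad f(W^*,\lambda)\le f^*.
$$

The last coordinate of $x$ violates this system by $O(\|W-W^*\|_F+\delta)$. Hoffman's bound gives QG.

If $c=0$ and $q\in\{1,\infty\}$, Hoffman's bound applies directly to $\{x\in\mathcal C:f(x)\le f^*\}$.

If $c=0$ and $\mathcal X=\{0\}$, then $f'(0;x)>0$ on $\mathcal C\setminus\{0\}$, because $f$ is polyhedral. Homogeneity and compactness give $\delta\ge f'(0;x)\ge\sigma\|x\|_2$ for some $\sigma>0$. ∎

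**Lemma A.1.** *Let $\|u\|_q=1$ and $\nu_i=\operatorname{sign}(u_i)|u_i|^{q-1}$. Put $\omega_i=2$ if $u_i\neq0$ and $\omega_i=q$ otherwise. Uniformly for $\mu$ in a compact subset of $(0,\infty)$ and sufficiently small $r$ with $\nu^Tr=0$,*

$$
\|\mu u+r\|_q-\mu\asymp\sum_i|r_i|^{\omega_i}.
$$

**Proof.** Since $\nu^Tr=0$, we have

$$
\|\mu u+r\|_q^q-\mu^q=\sum_i\Big(|\mu u_i+r_i|^q-|\mu u_i|^q-q\mu^{q-1}\nu_ir_i\Big).
$$

The $i$-th summand equals $|r_i|^q$ if $u_i=0$. Otherwise, it is comparable to $r_i^2$ by Taylor's theorem. The left-hand side is comparable to $\|\mu u+r\|_q-\mu$ by the mean value theorem. ∎

Consequently, for $x$ near $\bar x$, the constraint of a pair $e\in E$ reads

$$
s_e(x)\ge\psi_e(x),\qquad\text{where }\ \psi_e(x)=\|w_e\|_q-\nu_e^Tw_e\asymp\sum_i|r_{e,i}(x)|^{\omega_{e,i}}. \tag{3}
$$

The maps $s_e$ and $r_e$ vanish at $\bar x$, so they take the same values at $x$ and at $x-\bar x$. Let $V=\operatorname{span}(\mathcal X-\bar x)$.

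**Lemma A.2.** *We have $\theta_0>\dots>\theta_J$ and $T_J=V$. Moreover, $s_e$ and $r_e$ vanish on $V$ for every $e\in E$, so every active pair receives a label.*

**Proof.** Consider a candidate $(e,i)$ at stage $j$. If $e$ is newly tight, its value is $\theta_j/\omega_{e,i}<\theta_j$. Otherwise, it was a candidate at stage $j-1$ that did not attain the maximum, and its value is again below $\theta_j$. Hence $\theta_{j+1}<\theta_j$.

The linear function $s_e$ is non-negative on $\mathcal C$ and vanishes at $\bar x\in\operatorname{ri}\mathcal X$, so it vanishes on $\mathcal X$. The equality case of Hölder's inequality then gives $w_e=\lambda u_e$ on $\mathcal X$. Thus $s_e$ and $r_e$ vanish on $V$. So does $f'(\bar x;\cdot)$, and therefore $V\subseteq T_J$.

Conversely, let $h\in\operatorname{ri}T_J$. If $e$ is tight at stage $J$, then $s_e(h)=0$ and $r_e(h)=0$, as there is no candidate. If $e$ is not tight, then $s_e(h)>0$. Since all $\omega_{e,i}$ exceed $1$, (3) shows that $\bar x+th\in\mathcal C$ for small $t>0$. For such $t$, we also have $f(\bar x+th)=f^*+tf'(\bar x;h)\le f^*$. Hence $h\in V$, and taking closures gives $T_J\subseteq V$. ∎

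**Proof of Theorem 3.2.**

*Step 1: a local bound.* Let $x\in\mathcal C$ be near $\bar x$, and put $h=x-\bar x$ and $\delta=f(x)-f^*\le1$. We prove by induction that

$$
\operatorname{dist}(h,T_j)=O(\delta^{\theta_j}). \tag{4}
$$

We have $f'(\bar x;h)\le\delta$ and $s_e(h)\ge0$, so Hoffman's bound gives the case $j=0$.

Suppose that (4) holds up to index $j$, and let $e$ be tight at stage $j$. Applying (4) at the stage where $e$ was labeled gives $s_e(h)=O(\delta^{\tau_e})$. By (3), $r_{e,i}(h)=O(\delta^{\tau_e/\omega_{e,i}})$. Every equation $r_{e,i}=0$ in the description of $T_{j+1}$ has $\tau_e/\omega_{e,i}\ge\theta_{j+1}$. Hence $h$ violates this description by $O(\delta^{\theta_{j+1}})$, and Hoffman's bound completes the induction.

*Step 2: validity of $\theta_J$.* Let $x$ range over a bounded set $\Omega\subseteq\mathcal C$. We may assume that $\delta\le1$. Apply Step 1 to $\bar x+t(x-\bar x)$, where $t>0$ is small and depends only on $\Omega$. By convexity, this point has objective gap at most $\delta$. Since $T_J=V$ is a subspace, there is an $\tilde x\in\bar x+V$ with $\|x-\tilde x\|_2=O(\delta^{\theta_J})$.

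Write $f$ as a maximum of finitely many affine functions. Those equal to $f^*$ at $\bar x$ are constant on $\mathcal X$, and hence on $\bar x+V$. Also, $w_e=\lambda u_e$ on $\bar x+V$ for $e\in E$. Within $\bar x+V$, the set $\mathcal X$ is therefore defined by $\lambda\ge0$, the constraints of the pairs outside $E$, and the requirement that the remaining affine pieces be at most $f^*$.

These finitely many convex inequalities are strict at $\bar x$ and are violated by $O(\delta^{\theta_J})$ at $\tilde x$. Moving $\tilde x$ a fraction $O(\delta^{\theta_J})$ of the way to $\bar x$ satisfies all of them. Thus $\operatorname{dist}(x,\mathcal X)=O(\delta^{\theta_J})$.

*Step 3: no larger number is valid.* We may assume that $J\ge1$. Let $h_0=(0,1)$ be the unit vector in the $\lambda$ direction, and choose $h_j\in\operatorname{ri}T_{j-1}$ for $1\le j\le J$. Since $T_{J-1}\not\subseteq V$, we can take $h_J\notin V$. For a constant $\zeta\in(0,1)$, set

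$$
x(\delta)=\bar x+\sum_{l=0}^J\zeta^l\delta^{\theta_l}h_l .
$$

Fix $e\in E$ and let $j$ be the stage at which it was labeled. Then $s_e(h_j)>0$, and $s_e(h_l)\ge0$ for all $l$. Hence

$$
s_e(x(\delta))\ge\zeta^js_e(h_j)\,\delta^{\theta_j}.
$$

The terms with $l\le j$ contribute $O(\delta^{\theta_j})=o(\delta^{\theta_j/\omega_{e,i}})$ to $r_{e,i}(x(\delta))$. If $l>j$ and $r_{e,i}(h_l)\ne0$, then $(e,i)$ is a candidate at stage $l-1$, so $\theta_l\ge\theta_j/\omega_{e,i}$. It follows that

$$
\psi_e(x(\delta))\le\big(C\zeta^{j+1}+o(1)\big)\delta^{\theta_j}\qquad(\delta\to0),
$$

with $C$ independent of $\zeta$. Fix $\zeta$ so small that $C\zeta<s_e(h_j)$ for every $e\in E$. By (3), $x(\delta)$ is then feasible for all small $\delta$.

Near $\bar x$, we have $f(x)-f^*=f'(\bar x;x-\bar x)$. Sublinearity gives

$$
f(x(\delta))-f^*\le\delta f'(\bar x;h_0)\le\epsilon\delta .
$$

On the other hand, the term $l=J$ dominates the sum and $h_J\notin V$. Hence $\operatorname{dist}(x(\delta),\mathcal X)$ is at least a positive constant times $\delta^{\theta_J}$. ∎

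**Proof of Theorem 3.3.** By Proposition 3.1, we may assume that $\mathcal X\ne\{0\}$. Call $e=(a,b)\in E$ *rigid* at stage $j$ if both $s_e$ and $r_e$ vanish on $T_j$. Equivalently, every $(W,\lambda)\in T_j$ satisfies

$$
w_a-\frac{\lambda}{\bar\lambda}\bar w_a=w_b-\frac{\lambda}{\bar\lambda}\bar w_b .
$$

Thus an active pair whose endpoints are joined by a path of rigid pairs is itself rigid.

For $t\in(0,1]$, let $j(t)=\max\{j:\theta_j\ge t\}$. Let $G(t)$ be the graph on the $K$ classes formed by the pairs that are rigid at stage $j(t)$. This graph only gains edges as $t$ decreases.

Suppose that $j(t)<J$, and take a candidate $(e,i)$ at stage $j(t)$. Then $\tau_e\ge t$, and the endpoints of $e$ lie in different components of $G(t)$. If $e$ were not rigid at stage $j'=j(t/\bar q)$, it would supply a candidate of value at least $t/\bar q$ at that stage. This would give $\theta_{j'+1}\ge t/\bar q$, contrary to the definition of $j'$. Hence $G(t/\bar q)$ has fewer components than $G(t)$.

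If $\theta_J<\bar q^{-(K-1)}$, this argument applies to $t=1,\bar q^{-1},\dots,\bar q^{-(K-1)}$. The number of components would then drop $K$ times, which is impossible. ∎

### B: The Extremal Data Set

Put $m=K-1$ and use the coordinates $v_j=w_j-w_0$ for $1\le j\le m$, with $v_0=0$. We write $\mathbf e_i$ for the standard basis vectors. Let

$$
H(v)=\sum_i\max_b\big\{\mathbb 1_{b\ne\hat y_i}+(v_b-v_{\hat y_i})^T\hat x_i\big\}\ \ge0
$$

be the total loss without label changes.

**Lemma B.1.** *There are $K$ samples in $\mathbb R^4$, one per class, and $\ell_q$-unit vectors $u=(u_1,\dots,u_m)$ at mutual $\ell_q$-distances below $\frac12$, such that the following hold.*

*(a) $H(v)\ge2(1-\|v_1\|_q)$ for all $v$. Moreover, $u$ is the unique $v$ with $H(v)=0$ and $\max_j\|v_j\|_q\le1$.*

*(b) For every small $\delta>0$, there is a point $v(\delta)$ in a neighborhood of which $H$ vanishes. It satisfies, for $j,l\ge1$ and a constant $c_1>0$,*

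$$
\|v_j(\delta)\|_q\le1+3\delta,\qquad\|v_j(\delta)-v_l(\delta)\|_q<\tfrac12,\qquad\|v(\delta)-u\|_2\ge c_1\delta^{\bar q^{-m}} .
$$

**Proof.** *The vectors.* Let $\iota(j)=3$ for odd $j$ and $\iota(j)=4$ for even $j$. For $0=\phi_1<\phi_2<\dots<\phi_m$ and $\beta\ge0$, set

$$
u_j=\frac{\mathbf e_1+\phi_j\mathbf e_2+\beta\mathbf e_{\iota(j)}}{\|\mathbf e_1+\phi_j\mathbf e_2+\beta\mathbf e_{\iota(j)}\|_q},\qquad u_0=0 .
$$

Let $\nu_j$ be the gradient of $\|\cdot\|_q$ at $u_j$. We choose the parameters so that $u_1,\dots,u_m$ are at mutual distances below $\frac12$ and

$$
1>\nu_j^Tu_{j-1}>\nu_j^Tu_l\qquad\text{for }j\ge2\text{ and }l\in\{0,\dots,m\}\setminus\{j-1,j\}. \tag{5}
$$

First take $\beta=0$ and $\phi_m$ small. The positive function

$$
\phi\mapsto\frac{\nu_j^T(\mathbf e_1+\phi\mathbf e_2)}{\|\mathbf e_1+\phi\mathbf e_2\|_q}\qquad(\phi\ge0)
$$

has a derivative with the sign of $\phi_j^{q-1}-\phi^{q-1}$. Hence (5) reduces to $\nu_j^Tu_{j-1}>\nu_j^Tu_{j+1}$ for $2\le j<m$. As $\phi_j\to0$ with $\phi_{j+1}$ fixed, the left side is at least $\nu_j^T\mathbf e_1\to1$, while the right side tends to $\mathbf e_1^Tu_{j+1}<1$. We can therefore choose $\phi_{m-1},\dots,\phi_2$ in turn. All the required inequalities are strict, so they persist for a small $\beta>0$, which we now fix.

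*The samples.* For $j\ge2$, put $g_j=1-\nu_j^Tu_{j-1}>0$. The samples of classes $0$, $1$, and $j\ge2$ have the respective feature vectors

$$
-\nu_1-M\mathbf e_2,\qquad\nu_1-M\mathbf e_2,\qquad\nu_j/g_j .
$$

Note that $\mathbf e_2^Tu_1=0$ and $\mathbf e_2^Tu_l>0$ for $l\ge2$. By this and (5), for $M$ large we have

$$
H(v)\ge\sum_{\pm}\big(1-(\nu_1\pm M\mathbf e_2)^Tv_1\big)_++\sum_{j=2}^m\Big(1-\frac{\nu_j^T(v_j-v_{j-1})}{g_j}\Big)_+ \tag{6}
$$

for all $v$, with equality near $u$. In particular, $H(u)=0$.

*Proof of (a).* The first sum in (6) is at least $2(1-\nu_1^Tv_1)\ge2(1-\|v_1\|_q)$. Suppose that $H(v)=0$ and all $\|v_j\|_q\le1$. Then $\nu_1^Tv_1\ge1$, so $v_1=u_1$. If $v_{j-1}=u_{j-1}$, then (6) gives $\nu_j^Tv_j\ge g_j+\nu_j^Tu_{j-1}=1$, so $v_j=u_j$.

*Proof of (b).* Define

$$
t_j=\begin{cases}-\mathbf e_{\iota(j+1)},&q\ge2,\\ \mathbf e_{\iota(j)}-\beta^{q-1}\mathbf e_1,&q<2.\end{cases}
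$$

Then $\nu_j^Tt_j=\mathbf e_2^Tt_j=0$, and $\nu_{j+1}^Tt_j<0$ for $j<m$. The vector $t_j$ is supported on coordinates where the order of contact at $u_j$ is $\bar q$. By Lemma A.1, there is a $C>0$ such that

$$
\|(1-a)u_j+bt_j\|_q\le1-a+Cb^{\bar q}\qquad\text{for all small }a,b\ge0 .
$$

Set $a_1=0$ and $b_1=(\delta/C)^{1/\bar q}$. For $j\ge2$, set

$$
a_j=-b_{j-1}\nu_j^Tt_{j-1}>0,\qquad b_j=(a_j/C)^{1/\bar q}.
$$

Then $b_j\asymp\delta^{\bar q^{-j}}$, and $\tilde v_j=(1-a_j)u_j+b_jt_j$ has $\ell_q$ norm at most $1+\delta$. Furthermore,

$$
(\nu_1\pm M\mathbf e_2)^T\tilde v_1=1,\qquad\nu_j^T(\tilde v_j-\tilde v_{j-1})=g_j+a_{j-1}\nu_j^Tu_{j-1}\ge g_j .
$$

Take $v(\delta)=(1+\delta)\tilde v$, which tends to $u$ as $\delta\to0$. At this point, every hinge in (6) has a strictly negative argument. Finally, $u_m$ and $t_m$ are linearly independent, so $\|v_m(\delta)-u_m\|_2$ is at least a constant times $b_m$. ∎

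**Proof of Theorem 3.4.** Use the samples of Lemma B.1. Put $X=\max_i\|\hat x_i\|_p$ and $\kappa_0=1+X$. We always have $f\ge\lambda\epsilon+H(v)/K$. Equality holds at feasible points with $\lambda\ge1$, since every piece with $a\ne\hat y_i$ is then at most $1+\lambda(X-\kappa)<0$.

At feasible points with $\lambda<1$, part (a) gives $f\ge\lambda\epsilon+\frac2K(1-\lambda)>\epsilon$. Hence $f^*=\epsilon$, and $(u,1)$ is the unique solution. The points $(v(\delta),1+3\delta)$ are feasible and have objective gap $3\epsilon\delta$. By part (b), the growth exponent is at most $\bar q^{-m}$. Theorem 3.3 gives equality. ∎

### C: Convergence Rates

**Proof of Theorem 4.1.** Put $b=\theta/(1-\theta)\in(0,1]$ and $j=k+k_0$, so that $\alpha_k=\gamma j^{-(1+b)/2}$. Since $\sum_k\alpha_k^2<\infty$, inequality (2) keeps the iterates in a bounded set. If $\theta=\frac12$, then $\sum_k\alpha_k^2\le2$, so this set does not depend on $\gamma$.

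Let $D_k=\operatorname{dist}^2(x^k,\mathcal X)$. By (2) and the validity of $\theta$, there is a $\sigma>0$ such that

$$
D_{k+1}\le D_k-\sigma\alpha_kD_k^{1/(2\theta)}+Aj^{-1-b},\qquad A=2n^2L^2\gamma^2 .
$$

Choose $B\ge\max\{4A,\,D_0k_0^b\}$ with $\sigma\gamma(B/4)^{1/(2\theta)}\ge A+B$. This is possible if $\theta<\frac12$, and also if $\theta=\frac12$ and $\sigma\gamma>4$.

We show by induction that $D_k\le Bj^{-b}$. If $D_k\le\frac B4j^{-b}$, then $D_{k+1}\le\frac B2j^{-b}\le B(j+1)^{-b}$. Otherwise, the identity $b/(2\theta)=(1+b)/2$ gives

$$
D_{k+1}\le Bj^{-b}-Bj^{-1-b}\le B(j+1)^{-b}.
$$

The last assertion of the theorem follows from Proposition 3.1 and Theorems 3.2 and 3.3. ∎

**Proof of Theorem 4.2.** Multiplying the features, $\epsilon$, and $\kappa$ by $\gamma>0$ replaces $f_i(x)$ with $f_i(\gamma x)$. A run on the new instance, multiplied by $\gamma$, is a run on the old one with step sizes $\gamma^2\alpha_k$. It therefore suffices to prove the theorem for one sufficiently small $\bar\alpha$. Put $m=K-1$ and $\theta=\bar q^{-m}$.

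*Step 1: the instance.* Give the samples of Lemma B.1 a zero fifth coordinate, and let $X$ be their largest $\ell_p$ norm. Set

$$
R=4+2X,\qquad\eta=\min\{\tfrac1{200},\tfrac1R\},\qquad\bar\lambda=(1+\eta^q)^{1/q},\qquad\kappa=\frac{1+R}{\bar\lambda},\qquad\epsilon=\frac1{8n}.
$$

Then $R\le\kappa\le2R$. Place four new samples of class $0$ at the start of the cycle. In order, their feature vectors are

$$
\frac{1}{\eta}\mathbf e_5,\qquad\frac1{2\eta}\mathbf e_5,\qquad\frac R\eta\mathbf e_5,\qquad-\frac1{2\eta}\mathbf e_5 .
$$

Let $v_j$ now denote the first four coordinates of $w_j-w_0$, and define

$$
\xi_j=\frac{\mathbf e_5^T(w_0-w_j)}{\eta}-1\quad(1\le j\le m),\qquad\ell=\lambda-\bar\lambda .
$$

Write $\xi_{\min}$, $\xi_{\max}$, and $\bar\xi$ for the minimum, maximum, and mean of the $\xi_j$. For $i=1,\dots,4$, let $\hat f_i$ be $\lambda\epsilon$ plus, respectively,

$$
(-\xi_{\min})_+,\qquad\tfrac12-\tfrac12\xi_{\min},\qquad(R\xi_{\max}-\kappa\ell)_+,\qquad\tfrac32+\tfrac12\xi_{\max}.
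$$

For $i>4$, let $\hat f_i=\lambda\epsilon$. Inspecting the affine pieces shows that $\hat f_i\le f_i$ everywhere. For $i\le4$, equality holds whenever $(\xi,\ell)$ is small. For $i>4$, equality holds near every point with $v=v(\delta)$ and $\ell\ge0$.

Let $\hat f=\frac1n\sum_i\hat f_i$ and $F=R\xi_{\max}-\kappa\ell$. Then $n\hat f$ equals a constant plus

$$
\Big[F_+-\frac F{8\kappa}\Big]+\Big[(-\xi_{\min})_++\frac{R}{8\kappa}\xi_{\min}\Big]+\Big(\frac12+\frac R{8\kappa}\Big)(\xi_{\max}-\xi_{\min}).
$$

The three terms are non-negative and positively homogeneous, and they vanish together only at $(\xi,\ell)=0$. Thus $\hat f$, as a function of $(\xi,\ell)$, has a sharp minimum at $0$.

We have $f\ge\hat f+H(v)/n$, and $f$ equals $\min\hat f$ at the feasible point $(v,\xi,\ell)=(u,0,0)$. Every solution of (1) therefore has $\xi=0$, $\ell=0$, and $H(v)=0$. Feasibility then gives $\|v_j\|_q\le1$. By Lemma B.1(a), the unique solution is $(u,0,0)$.

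Finally, $\|w_j-w_0\|_q^q=\|v_j\|_q^q+\eta^q|1+\xi_j|^q$. Hence, for small $(\xi,\ell)$ and $\delta$,

$$
(v(\delta),\xi,\ell)\in\mathcal C\qquad\text{whenever }\ \ell-\eta(\xi_{\max})_+\ge3\delta. \tag{7}
$$

*Step 2: auxiliary runs.* Start at

$$
v=v(\delta),\qquad\xi=0,\qquad\ell=\bar\alpha/\eta^2+6\delta .
$$

Consider any run of ISG or IPPA on the components $\hat f_i$ *without the constraint*. Such a run never changes $v$. Apply (2) in the remaining coordinates. By the sharpness of $\hat f$, their distance to the minimizer cannot increase over an epoch when it exceeds a constant multiple of $\bar\alpha$. It changes by $O(\bar\alpha)$ within an epoch. Hence $(\xi,\ell)=O(\bar\alpha+\delta)$ throughout, and we may assume that it is small.

Consider an epoch with step size $\alpha$, and put $\rho=\alpha/\eta^2$. Each step subtracts $\alpha$ times a subgradient, taken at the input of the step for ISG and at its output for IPPA. Let $x'$ and $x''$ be these evaluation points for the first and third steps.

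We have $\langle\nabla\xi_j,\nabla\xi_l\rangle=(1+\mathbb 1_{j=l})/\eta^2$. Each of the first four steps therefore changes $\xi_j$ by $g\rho(1+\pi_j)$, where $\pi$ is a probability vector depending on the step and $g$ equals, in order,

$$
\chi_1,\qquad\tfrac12,\qquad-R\chi_2,\qquad-\tfrac12\qquad(\chi_1,\chi_2\in[0,1]).
$$

The mean $\bar\xi$ changes by $g\rho\mu$, where $\mu=1+1/m\in(1,2]$. The third step adds $\kappa\chi_2\alpha$ to $\ell$, and the terms $\lambda\epsilon$ subtract $\alpha/8$ from $\ell$ over the whole epoch. Moreover,

$$
\chi_1<1\ \Rightarrow\ \xi_{\min}(x')\ge0,\qquad\qquad\chi_2<1\ \Rightarrow\ R\,\xi_{\max}(x'')\le\kappa\,\ell(x''). \tag{8}
$$

*Step 3: two invariants.* Let $S=\ell+\eta^2\bar\xi/4$. We claim that at the start of every epoch,

$$
S\ge\rho/10\qquad\text{and}\qquad\xi_{\max}\le4\ell. \tag{9}
$$

Both inequalities hold initially. Suppose that they hold at the start of an epoch. Then $S\le(1+\eta^2)\ell$, so $\ell\ge\rho/20$ at the start and $\ell\ge\alpha$ throughout the epoch.

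Over the epoch, $S$ changes by

$$
\alpha\Big(-\frac18+\kappa\chi_2+\frac\mu4(\chi_1-R\chi_2)\Big)\ge\alpha\Big(-\frac18+\frac{\chi_1}4+\frac{R\chi_2}2\Big).
$$

This is non-negative if $\chi_1=1$ or $R\chi_2\ge\frac14$. Otherwise, both conclusions in (8) hold. The first gives $\bar\xi(x'')\ge\rho/4$, and also $\bar\xi\ge-\rho/2$ at the end of the epoch. The second then gives $\ell(x'')\ge\rho/8$. Hence the epoch ends with $S\ge\rho/8-\alpha/4\ge\rho/10$. Since the step sizes do not increase, the first invariant is preserved.

If $\chi_2=1$, then over the epoch every $\xi_j$ changes by at most $(3-R)\rho<0$, while $\ell$ increases. If $\chi_2<1$, then $\xi_{\max}(x'')\le2\ell(x'')$ by (8), and no later step of the epoch increases any $\xi_j$. The epoch then ends with $\xi_{\max}\le2\ell+\alpha/4\le4\ell$. In both cases, the second invariant is preserved.

*Step 4: the frozen phase.* Let $\ell_t$ be the value of $\ell$ at the start of epoch $t$. By (9) and $\rho\le20\ell_t$, throughout that epoch we have

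$$
\xi_{\max}\le4\ell_t+3\rho\le64\ell_t,\qquad\ell\ge\ell_t-\alpha_t/8\ge(1-3\eta^2)\ell_t .
$$

Since $\eta\le\frac1{200}$, it follows that $\ell-\eta(\xi_{\max})_+\ge\ell_t/2$.

Let $t_1$ be the first index with $\ell_{t_1}<6\delta$, or $\infty$ if there is none. By (7), all auxiliary iterates up to $x^{t_1}$ are feasible. Near each of them, $f_i=\hat f_i$ for all $i$. For ISG, the available subgradients are thus the same as in the actual method, and the projection has no effect. For IPPA, each auxiliary iterate is a feasible local minimizer of the actual strongly convex subproblem. By induction on the steps, every actual run coincides with an auxiliary run up to $x^{t_1}$.

Let $z=(v(\delta),0,3\delta)$. This point is feasible by (7), and $f(z)-f^*=3\epsilon\delta$. By Lemma B.1(b), every point with $v=v(\delta)$ is at distance at least $c_2\delta^\theta$ from $\mathcal X$, where $c_2>0$ is a constant. This applies to $z$, and also to $x^k$ if $k\le t_1$.

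*Step 5: the slow phase.* Suppose that $k>t_1$. For $t\ge t_1$, we have

$$
\alpha_t\le\alpha_{t_1}\le20\eta^2\ell_{t_1}\le\delta .
$$

At $x^{t_1}$, the invariants (9) give $0<\ell<6\delta$, $\xi_{\max}\le24\delta$, and $\bar\xi\ge-24\delta/\eta^2$. Hence $\|x^{t_1}-z\|_2=O(\delta)$. Summing (2) over the epochs $t_1,\dots,k-1$ and using $f(x^t)\ge f^*$, we obtain

$$
\|x^k-z\|_2^2\le O(\delta^2)+k\,(6n\epsilon+2n^2L^2)\,\delta^2\le C^2k\delta^2,
$$

where $C$ depends only on the instance.

In either phase, therefore,

$$
\operatorname{dist}(x^k,\mathcal X)\ge c_2\delta^\theta-C\sqrt k\,\delta .
$$

Take $\delta=c_3k^{-1/(2-2\theta)}$, where $c_3>0$ is small enough for Steps 1–4 and satisfies $Cc_3^{1-\theta}\le c_2/2$. The resulting starting points depend only on $k$ and form a bounded set. They satisfy

$$
\operatorname{dist}(x^k,\mathcal X)\ge\tfrac12c_2c_3^\theta\,k^{-\theta/(2-2\theta)}=\tfrac12c_2c_3^\theta\,k^{-1/(2\bar q^{K-1}-2)}. \qquad∎
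$$
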